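# On the Scope of Empirical Risk Minimization in Nonparametric Decision Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Universally consistent rules are commonly built by minimizing the empirical risk of an auxiliary loss over a growing class of functions. We ask whether every problem that has a universally consistent rule can be solved in this way. The actions form a compact metric space, and the regret is continuous in the action and an arbitrary Borel function of the conditional law of the response. Optimal actions need not be unique. When the conditional laws are dominated, a consistent rule exists if and only if a calibrated loss does, and empirical risk minimization over networks with one hidden layer is then almost surely consistent. The same holds without domination for rules that are continuous in the responses or read them with finite precision. The proof characterizes solvability by an infinite game. For unrestricted Borel rules in undominated models the equivalence fails: we construct a problem with two actions that has a universally consistent rule, based on pairs of responses, but no calibrated loss.**

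***Index Terms*— Universal consistency, empirical risk minimization, surrogate losses, calibration, neural networks, sieves, infinite games.**

## I. Introduction

Consider a random pair $(X,Y)$, with $X$ in $\mathbb R^d$ and $Y$ in a Polish space $\mathcal Y$. Write $\mu$ for the law of $X$, $P_x$ for the law of $Y$ given $X=x$, and $Ph=\int h\,dP$. Having seen $X=x$, we must choose an action suited to $P_x$. A *decision problem* consists of

- a Borel function $w\ge1$ on $\mathcal Y$, and a nonempty Borel set $\mathcal P$ of laws with $W(P)=Pw<\infty$;
- a compact metric space $\mathcal T$ of actions;
- a *regret* $r:\mathcal T\times\mathcal P\to[0,1]$, continuous in the action and Borel in the law.

A distribution of $(X,Y)$ is *admissible* if $P_X\in\mathcal P$ almost surely (a.s.) and $\mathbf Ew(Y)<\infty$. The choice $w=1+|y|^p$ gives the usual moment condition, and $w=1$ imposes none. We call $\mathcal P$ *dominated* if its members have densities with respect to one $\sigma$-finite measure.

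A *rule* is a sequence of Borel maps $g_n(x)=g_n(x,D_n)\in\mathcal T$, where $D_n$ consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Its error is
$$\mathcal R(g_n)=\int r(g_n(x),P_x)\,\mu(dx).$$

*Definition 1:* A rule is *universally consistent* if $\mathcal R(g_n)\to0$ a.s. for every admissible distribution. It is *weakly consistent on the unit interval* if $\mathbf E\mathcal R(g_n)\to0$ for every admissible distribution with $X$ uniform on $[0,1)$.

*Definition 2:* A rule is *regular* if $\mathcal Y$ has a Polish topology, with the given Borel sets, in which every $g_n$ is continuous in $(Y_1,\dots,Y_n)$ when its other arguments are fixed.

Countably many Borel sets can be made both open and closed in such a topology [13, Sec. 13]. Thus a rule is regular whenever it reads the responses only through a finite Borel partition, which may vary with $n$.

Lugosi and Zeger [16] proved that minimizing the empirical $L_p$ error over a sieve is universally consistent. They obtained regression, median estimation, and pattern recognition as consequences. We study how far this way of solving problems reaches.

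Our main result is a converse. Suppose that some rule, of any form, is weakly consistent on the unit interval, and that the rule is regular or $\mathcal P$ is dominated. Then there is a loss for which empirical risk minimization over the networks of [16] is universally consistent in every dimension. We also show that the hypothesis "regular or dominated" cannot be removed.

Section II states the results. Sections III–VI prove the positive ones, Section VII applies them to finitely many labels, and Section VIII gives the counterexample. Three remarks indicate the range of problems covered.

*Remark 1 (Pattern Recognition):* For finite $\mathcal Y=\mathcal T$ and $r(t,P)=\max_yP\{y\}-P\{t\}$, the error is the excess error probability. Section VII shows that this problem becomes unsolvable if one Bayes decision is singled out for each $P$ and must be reproduced. Hence a decision problem cannot in general be treated by estimating a selected optimal action.

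*Remark 2 (Estimation):* If $\Gamma(P)$ is a closed set of correct answers depending measurably on $P$, let $r(t,P)$ be the distance from $t$ to $\Gamma(P)$, truncated at one. Consistency then means that this distance tends to zero in $\mu$-measure. With $\mathcal T=[-\infty,\infty]$, this covers means, and medians or modes whether unique or not.

*Remark 3 (Criteria That Are Not Expectations):* One may seek a treatment with the best median outcome, a cheapest action meeting a chance constraint, or a smallest prediction set with given conditional coverage. Such regrets may be nonlinear and discontinuous in $P$. They come with no empirical risk to minimize.

## II. Empirical Risk Minimization

By a *loss* we mean a Borel function $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ such that, with $R(u,P)=P\ell(u,\cdot)$,
$$\ell(0,y)=0,\qquad|\ell(u,y)-\ell(u',y)|\le|u-u'|,\qquad R(u,P)\ge-W(P)\quad(P\in\mathcal P).$$
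Put $R^*(P)=\inf_uR(u,P)$. A sequence $u_k$ is *minimizing for $P$* if $R(u_k,P)\to R^*(P)$.

*Definition 3:* A loss is *calibrated* if there is a Borel *link* $\tau:\mathbb R\to\mathcal T$ such that $r(\tau(u_k),P)\to0$ whenever $P\in\mathcal P$ and $u_k$ is minimizing for $P$.

*Theorem 1:* For every decision problem, the following are equivalent.

a) Some regular rule is weakly consistent on the unit interval.

b) The statistician has a winning strategy in the game of Section IV, for some test system.

c) There is a calibrated loss.

d) In every dimension there is a regular, universally consistent rule.

If $\mathcal P$ is dominated, the word "regular" may be omitted, and the total variation test system may be used in b).

The rule in d) can always be an empirical risk minimizer. Let $\sigma:\mathbb R\to[0,1]$ be nondecreasing, with limits $0$ and $1$ at $-\infty$ and $\infty$, and put
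$$\mathcal F_n=\Big\{c_0+\sum_{i=1}^{k_n}c_i\sigma(a_i^Tx+b_i):\ \sum_{i=0}^{k_n}|c_i|\le\beta_n\Big\}.$$

*Theorem 2:* Let $\ell$ be calibrated with link $\tau$. Suppose that
$$k_n\to\infty,\qquad\beta_n\to\infty,\qquad\beta_n^2\log n/n\to0.$$
Let $f_n$ be measurably chosen to minimize $n^{-1}\sum_i\ell(f(X_i),Y_i)$ over $\mathcal F_n$, up to a tolerance tending to zero. Then $\tau\circ f_n$ is universally consistent.

The networks have one real output, and their growth does not depend on the problem. Only the loss and the link do.

*Theorem 3:* Let $\mathcal Y=[0,1]$, $w=1$, $\mathcal T=\{0,1\}$, and let $\mathcal P$ contain all laws. There is a regret for which a universally consistent rule exists in every dimension, but no loss is calibrated.

Lemma 1 of [16] is an early calibration inequality. The general theory is due to Zhang [21], Bartlett, Jordan, and McAuliffe [1], and Steinwart [19], who also allows targets that depend on the conditional law. It determines whether consistency for a *given* loss implies consistency for the target. Ramaswamy and Agarwal [17] study convex calibrated losses for targets given by a loss matrix. Theorem 2 is a standard combination of such arguments with those of [16]. The new assertion is a) ⇒ c), in which no loss is given and one must be extracted from an arbitrary rule.

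Other general sufficient conditions come from local averaging. Building on Stone [20], Dombry, Modeste, and Pic [9] treat functionals that are continuous in a Wasserstein metric. Shalev-Shwartz *et al.* [18] characterize uniform learnability by stable asymptotic risk minimizers, for objectives that are already expected losses. Without covariates, consistent estimation and testing were characterized by Le Cam and Schwartz [14] and, under conditions on densities, by Dembo and Peres [6]. Boeken *et al.* [4] replace those conditions by a finite precision requirement, in the same spirit as Definition 2. In those results each law has one correct answer.

Several earlier ideas enter our proofs. Bousquet *et al.* [5] obtain learning rules from winning strategies in infinite games. Our game is a variant of the point–slice games studied by Deville and Matheron [7], with a budget for contamination in the sense of Huber [12]. The alternative "force an output, or show that it can no longer occur" goes back to the locking sequences of Blum and Blum [3]. Theorem 3 builds on Blackwell's observation [2] that a limit in probability cannot be read from one sample path by a Borel function.

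## III. Approximation and Estimation Errors

*Proof of Theorem 2:* Write $J(f)=\mathbf E\ell(f(X),Y)$, and let $J_n(f)$ be its empirical version. The number $J^*=\mathbf ER^*(P_X)$ is finite, since $-W\le R^*\le0$.

The minimum of $R(u,P_x)$ over the first $m$ rationals decreases to $R^*(P_x)$. Hence bounded measurable functions $f$ bring $J(f)$ arbitrarily close to $J^*$. Networks are dense in $L_1(\mu)$ [11], $J$ is Lipschitz on $L_1(\mu)$, and each network eventually belongs to $\mathcal F_n$. Thus $\inf_{\mathcal F_n}J\to J^*$.

Let $\Delta_n=\sup_{\mathcal F_n}|J_n-J|$. Each neuron is an average of indicators of half-spaces, and half-spaces cut at most $(n+1)^{d+1}$ subsets from $n$ points. Symmetrization and the contraction principle [15] give
$$\mathbf E\Delta_n\le4\beta_n\sqrt{2\log\big(2(n+1)^{d+1}\big)/n}\to0.$$
The bounded differences inequality [8] gives
$$\mathbf P\{\Delta_n>\mathbf E\Delta_n+\epsilon\}\le e^{-n\epsilon^2/(2\beta_n^2)},$$
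which is summable. Therefore, a.s.,
$$\int\big(R(f_n(x),P_x)-R^*(P_x)\big)\,\mu(dx)\to0.$$
On this event, every subsequence has a further subsequence along which $f_n(x)$ is minimizing for $P_x$, for almost all $x$. Calibration and dominated convergence finish the proof. ∎

This yields c) ⇒ d), once we check that $f_n$ can be chosen regularly. The functions $\ell(\cdot,y)$ are totally bounded in the supremum norm on $[-\beta_n,\beta_n]$. Split $\mathcal Y$ into finitely many Borel cells within which they differ by at most $1/n$, and replace each response by a representative of its cell. With the logistic sigmoid, take the first network with rational weights that minimizes the resulting empirical risk to within $1/n$.

The implication d) ⇒ a) is immediate. It remains to prove a) ⇒ b) ⇒ c).

## IV. A Game

Let $G_1,G_2,\dots$ list the open balls of $\mathcal T$ with rational radii and centers in a countable dense set. Let $G_j'$ be the concentric ball of twice the radius. Choose a continuous $\phi_j:\mathcal T\to[0,1]$ equal to one on $G_j$ and zero off $G_j'$. The sets
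$$B_j=\Big\{P\in\mathcal P:\inf_{t\in G_j'}r(t,P)>0\Big\}$$
are Borel. By compactness of $\mathcal T$ and continuity of $r(\cdot,P)$,
$$r(t_k,P)\to0\iff\text{for each $j$ with $P\in B_j$, eventually }t_k\notin G_j.\tag{1}$$

A function is *simple* if it is Borel and takes finitely many values. A *test system* is a space $\mathcal S$ of simple functions together with a norm, of one of two kinds.

- For dominated $\mathcal P$, the *total variation system* consists of all simple functions, with $\|P-Q\|=\sup_A|P(A)-Q(A)|$.
- A countable algebra $\{A_1,A_2,\dots\}$ generating the Borel sets gives the span of its indicators, with $\|P-Q\|=\sup_i2^{-i}|P(A_i)-Q(A_i)|$.

In both cases $\mathcal P$ is separable, the supremum can be taken over countably many sets, and $P\mapsto Ph$ is continuous for $h\in\mathcal S$. Moreover, a law of $\mathcal P$ outside the closure of a convex set of mixtures from $\mathcal P$ is strictly separated from that set by a member of $\mathcal S$. In the first case, use the Hahn–Banach theorem in $L_1$ and approximate the separating function uniformly. In the second, separate in finitely many coordinates.

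The game begins with Nature announcing an integer $L$. Round $k=1,2,\dots$ proceeds as follows.

1. Nature chooses $Q_k\in\mathcal P$ and $\delta_k>0$, with $\delta_1+\dots+\delta_k<1/4$. If $k>1$, she must have $Q_kh_{k-1}>0$.
2. The statistician chooses $t_k\in\mathcal T$ and $h_k\in\mathcal S$, with
$$Q_kh_k>1,\qquad Ph_k\le W(P)/\delta_k\quad\text{for all }P\in\mathcal P.\tag{2}$$

Nature wins if $Q_k$ converges in norm to some $P\in\mathcal P$ with $W(P)\le L$ and $r(t_k,P)\not\to0$. Otherwise the statistician wins. Legal moves always exist, since Nature may repeat her law and the statistician may take $h_k=2$.

*Lemma 1:* One of the players has a winning strategy.

*Proof:* Martin's theorem says that a game is determined if the winning set is Borel in the product of the discrete topologies on the moves. The sets of moves may be arbitrary [13, Th. 20.5].

The inclusion of $\mathcal P$ in its norm completion is injective and Borel, so it maps Borel sets to Borel sets [13, Sec. 15]. The plays in which $(Q_k)$ is Cauchy form a Borel set, on which the limit is a Borel function. By (1), Nature wins exactly when, for some $j$, the limit lies in $B_j\cap\{W\le L\}$ and $t_k\in G_j$ infinitely often. This condition is Borel. ∎

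The purpose of (2) is that Nature's current law is nearly a mixture of her possible next laws.

*Lemma 2:* Fix a strategy for Nature, a position ending with her move $(Q,\delta)$, and an action $t$. Let $A$ be the set of laws with which she replies to legal moves $(t,h)$. Then $Q$ is a norm limit of finite mixtures $\sum_l\lambda_lP_l$ of laws in $\mathcal P$ satisfying
$$\sum_{l:P_l\notin A}\lambda_lW(P_l)\le\delta.$$

*Proof:* These mixtures form a convex set $N$ containing the nonempty set $A$. If $Q\notin\overline N$, choose $g\in\mathcal S$ and $c$ with $Qg>c>\sup_{M\in N}Mg$. Put $a=\sup_{P\in A}Pg$ and $h=(g-a)/(c-a)$. Then
$$Qh>1,\qquad\sup_{P\in A}Ph=0,\qquad\sup_{M\in N}Mh\le1.$$
For $P'\in\mathcal P$, put $\lambda=\delta/W(P')$. The mixture $(1-\lambda)P+\lambda P'$ lies in $N$ for every $P\in A$. Taking the supremum over $P$ gives $\lambda P'h\le1$. Hence $(t,h)$ is legal. Nature's reply lies in $A$ and gives $h$ a positive integral, a contradiction. ∎

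## V. From Consistent Rules to Winning Strategies

Let $g_n$ be weakly consistent on the unit interval. If $\mathcal P$ is dominated, use the total variation system. Otherwise assume that $g_n$ is regular, and use the algebra generated by a countable base of the topology in Definition 2.

A *kernel* is a measurable assignment of a law $\kappa(x)$ to each $x\in[0,1)$. Let $\mathbf E_\kappa$ refer to data with $X$ uniform and $P_x=\kappa(x)$. For a dyadic interval $I$, put
$$\Phi_{n,I,j}(\kappa)=\mathbf E_\kappa\int_I\phi_j(g_n(x))\,dx.$$

*Lemma 3:* Each $\Phi=\Phi_{n,I,j}$ has the following properties.

i) If $\kappa_m(x)\to\kappa(x)$ in norm for all $x$, then $\Phi(\kappa_m)\to\Phi(\kappa)$.

ii) Suppose that $\kappa$ equals a finite mixture $\sum_l\lambda_lP_l$ on each interval of a finite partition. Cut each interval into $m$ equal parts, divide each part in the proportions $\lambda_l$, and let $\kappa_m=P_l$ on the corresponding pieces. Then $\Phi(\kappa_m)\to\Phi(\kappa)$.

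*Proof:* For i), fix $x$ and the covariates. The product laws of the responses converge in total variation in the first system. They converge weakly in the second, because every open set is an increasing union of sets in the algebra. In either case the inner expectation converges, and dominated convergence applies.

For ii), write $\kappa_m(x)=\sum_lu_{m,l}(x)P_l$ and $\kappa(x)=\sum_lu_l(x)P_l$, using one finite list of laws. Then $u_{m,l}\to u_l$ in the weak-star topology of $L_\infty$. The bounded products $\prod_{i\le n}u_{m,l_i}(x_i)$ converge in the same sense, as one checks on product test functions. Finally, $\Phi(\kappa_m)$ is a finite sum of integrals of these products against fixed bounded functions. ∎

*Proof of a) ⇒ b):* By Lemma 1, it suffices to refute the existence of a winning strategy for Nature. Suppose she has one. We play against it at all points $x$ simultaneously. Write $|\cdot|$ for Lebesgue measure, and put $\epsilon_j=2^{-j-2}$.

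*States and steps.* In a *state*, each point is either *frozen*, and carries a law in $\mathcal P$, or *live*, and carries a position that follows Nature's strategy and ends with her move $(Q(x),\delta(x))$. The kernel of the state is the frozen law or $Q(x)$, respectively. Each point also carries a nonempty compact set $C(x)\subset\mathcal T$. All these data are constant on the intervals of a finite partition. Finally, a state has a finite list of *promises*. These are inequalities $\Phi_{n,I,j}>\epsilon_j|I|$ satisfied by its kernel.

Initially every point is live and carries Nature's opening, including her integer $L$. Also $C(x)=\mathcal T$, and there are no promises.

A *step* produces a new state with the same sets $C(x)$ and the same promises. It leaves frozen points unchanged. Each live point is either frozen, or has its position extended by a move $(t,h)$ with $t\in C(x)$ and by Nature's reply. We require the new kernel $\kappa'$ to satisfy
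$$\int_{\text{newly frozen}}W(\kappa'(x))\,dx\le\int_{\text{previously live}}\delta(x)\,dx.\tag{3}$$

A step is always possible. On each live interval choose $t\in C(x)$, and replace $Q(x)$ by a mixture from Lemma 2. Then split the mixtures as in Lemma 3 ii). Pieces with laws in $A$ continue the play, and the others are frozen. By Lemma 3, the finitely many strict inequalities survive if both approximations are fine enough.

*The construction.* List the pairs $(I,j)$ so that each occurs infinitely often. At stage $s$, treat the $s$th pair as follows.

- If some finite sequence of steps leads to a kernel with $\Phi_{n,I,j}>\epsilon_j|I|$ for some $n\ge s$, perform these steps and add this promise.
- Otherwise, *ban* $G_j$ on $I$: replace $C(x)$ by $C(x)\setminus G_j$ at each $x\in I$ where the difference is nonempty.

In either case, finish the stage with one more step.

Each point is eventually frozen or carries an infinite play won by Nature. Hence the kernels converge pointwise to a kernel $\kappa$ with values in $\mathcal P$. Summing (3), the integral of $W(\kappa)$ over the frozen points is at most $1/4$. So these points have measure at most $1/4$, and
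$$\int W(\kappa(x))\,dx\le L+1/4.$$
Thus $\kappa$ is admissible.

*Harmful balls are banned.* If $G_j$ is never banned on $I$, the promises and Lemma 3 i) give $\Phi_{n,I,j}(\kappa)\ge\epsilon_j|I|$ for arbitrarily large $n$. Consistency gives
$$\limsup_n\Phi_{n,I,j}(\kappa)\le|\{x\in I:\kappa(x)\notin B_j\}|.$$
So $G_j$ is banned on every $I$ in which $\{\kappa\in B_j\}$ has relative measure greater than $1-\epsilon_j$. By the density theorem, almost every $x$ has the following property:
$$\kappa(x)\in B_j\ \Longrightarrow\ G_j\text{ is banned on some interval containing }x.\tag{4}$$

*The bans seldom cover $\mathcal T$.* The sets $C(x)$ only shrink, and promises only accumulate. Thus any sequence of steps taken after stage $s$ was already permitted at stage $s$. A ban at that stage therefore implies
$$\Phi_{n,I,j}(\kappa)\le\epsilon_j|I|\qquad(n\ge s).$$
Take finitely many bans, and retain for each $j$ only the maximal intervals, which are disjoint. Let $Z$ be the set of points at which these banned balls cover $\mathcal T$. At such a point, the corresponding functions $\phi_j$ sum to at least one everywhere on $\mathcal T$. Hence, for large $n$,
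$$|Z|\le\sum_{\text{retained }(I,j)}\Phi_{n,I,j}(\kappa)\le\sum_j\epsilon_j=\frac14.$$
By compactness of $\mathcal T$, the bound $|Z|\le 1/4$ also holds when all bans are used.

There is consequently a point $x$ that is never frozen, lies outside $Z$, and satisfies (4). Every ban at $x$ takes effect on $C(x)$. The actions played there eventually avoid each $G_j$ with $\kappa(x)\in B_j$. By (1), the statistician wins this play, a contradiction. ∎

## VI. From Winning Strategies to Losses

A strategy may use the whole history of a play, whereas a link sees one number. We first show that this number can carry answers to countably many questions about $P$. We then use the answers to simulate a play.

A *query* is a nonempty countable family $\mathcal H$ of simple functions whose value $V(P)=\sup_{h\in\mathcal H}Ph$ satisfies $V\le CW$ on $\mathcal P$, for some $C\ge1$. We sometimes specify a query by its value. The answer *yes* is *truthful for $P$* if $V(P)>0$, and *no* is truthful if $V(P)\le1$. Both may be truthful.

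*Lemma 4:* Given a sequence of queries, there are a loss and a piecewise constant map $\alpha:\mathbb R\to\{\text{yes},\text{no}\}^{\mathbb N}$ with the following property. If $u_k$ is minimizing for $P\in\mathcal P$, every cluster point of $\alpha(u_k)$ in the product topology consists of answers truthful for $P$.

*Proof:* Let the queries be $\mathcal H_i$, with constants $C_i$. An *option* $e$ consists of a finite set $S\subset\mathbb N$ and a function $h_i\in\mathcal H_i$ for each $i\in S$. It answers yes exactly on $S$. Set
$$\ell_e=\sum_{i\in S}\frac{2^{-i}}{C_i}\Big(\frac12-h_i\Big).$$
Then $\ell_e$ is bounded and $P\ell_e\ge-W(P)$.

If answer $i$ is not truthful, $P\ell_e$ can be lowered by at least $2^{-i-1}/C_i$. For a false yes, remove $i$ from $S$. For a false no, add $i$ with a function satisfying $Ph_i>1$. Thus each answer is eventually truthful along any sequence of options whose risks tend to the infimum.

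Enumerate the options as $e_0,e_1,\dots$, with $e_0$ empty. Place them on the real line, with $e_0$ at zero and successive gaps $1+\|\ell_{e_{m+1}}-\ell_{e_m}\|_\infty$. Define $\ell$ by linear interpolation, and put $\ell(u,y)=0$ for $u\le0$. This is a loss. Let $\alpha(u)$ be the answers of an option nearest to $u$. The excess risk of that option is at most twice the excess risk of $u$. ∎

*Proof of b) ⇒ c):* Fix a winning strategy for the statistician, which all positions below follow. For a position $\pi$ at which Nature is to move, let $h_\pi$ be the last function played, or $1$ if none has been played. Fix a dense sequence $P^{(i)}$ in $\mathcal P$ and a sequence $j(s)$ taking every value infinitely often. Put $\gamma_s=4^{-s-1}$, so that
$$\sum_{s\ge1}2\gamma_s=\frac16,\qquad\sum_{s>s'}2\gamma_s=\frac23\gamma_{s'}.\tag{5}$$

*The procedure.* Ask the queries $W(P)/m-1$, for $m=1,2,\dots$, until the first no. These are queries because $w$ is an increasing limit of simple functions. Let $\pi$ be the position in which Nature has announced $L=2m$, and let $U=\mathcal P$. At stage $s=1,2,\dots$, do the following.

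1. Ask the queries $2^s\|P-P^{(i)}\|-1$, for $i=1,2,\dots$, until the first no. Intersect $U$ with the closed ball of radius $2^{1-s}$ about this $P^{(i)}$.

2. Call a finite extension of $\pi$ by complete rounds an *excursion* if its new laws lie in $U$, one of its new actions lies in $G_{j(s)}$, its last $\delta$ equals $\gamma_s$, and its other new $\delta$'s sum to at most $\gamma_s$. The sets $\{P:Ph_{\pi'}>1\}$, for excursions $\pi'$, are open. By separability, countably many excursions $\pi_l$ give the same union. Ask the query $\{0,h_{\pi_1},h_{\pi_2},\dots\}$. Its value is at most $W/\gamma_s$ by (2).

3. If the answer is no, *exclude* $G_{j(s)}$. If it is yes, ask the one-function queries $\{mh_{\pi_l}\}$, running through all pairs $(m,l)$, until the first yes. Replace $\pi$ by this $\pi_l$.

Fix all enumerations and choices in advance. Each stage has countably many possible outcomes, so only countably many queries can ever be asked. Apply Lemma 4 to them.

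The procedure can be run on any sequence of answers, although a search may then fail to end. Halt it just before any exclusion that would make the excluded balls cover $\mathcal T$. By compactness, some action lies outside all the balls it excludes. Choose one such action for each answer sequence, and let $\tau(u)$ be the choice for $\alpha(u)$. This link is piecewise constant, hence Borel.

*Truthful runs.* Suppose that all answers are truthful for $P$. The initial search ends because $W(P)<\infty$, and the search in 1) ends by density. A search in 3) ends because a truthful yes in 2) implies $mPh_{\pi_l}>1$ for some $m,l$. Throughout the run,
$$W(P)\le L,\qquad P\in U,\qquad Ph_\pi>0.\tag{6}$$

We claim that the run never halts. Suppose that the balls excluded up to and including stage $s$ would cover $\mathcal T$. By (5) and (6), Nature may now play $(P,\gamma_s/3)$. The statistician's action lies in a ball excluded at some stage $s'\le s$. Let Nature next play $(P,\gamma_{s'})$.

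By (5), and since the sets $U$ decrease, the resulting position $\pi'$ is legal and is an excursion for stage $s'$. By (2), $Ph_{\pi'}>1$. Hence one of the excursions selected at that stage also has $Ph_{\pi_l}>1$. This contradicts the truthful no given there, and proves the claim.

Next, if $P\in B_j$, the run excludes $G_j$. Otherwise it takes an excursion at every stage with $j(s)=j$. The result is an infinite play in which $t_k\in G_j$ infinitely often. Its laws converge to $P$, because $P\in U$ and the diameter of $U$ tends to zero. By (1) and (6), Nature wins this play, which is impossible.

*Calibration.* Let $u_k$ be minimizing for $P\in B_j$, and suppose that $\tau(u_k)\in G_j$ along a subsequence. Pass to a further subsequence along which $\alpha(u_k)$ converges. The limit is truthful, so its run excludes $G_j$ after reading finitely many answers. For large $k$ the run on $\alpha(u_k)$ does the same, and $\tau(u_k)\notin G_j$. This contradiction and (1) prove calibration. ∎

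The proof of Theorem 1 is complete.

## VII. Finitely Many Labels

For finite $\mathcal Y$ the criterion becomes explicit, and least squares solves every solvable problem.

*Corollary 1:* Let $\mathcal Y$ be finite, $w=1$, and $\mathcal P$ the whole simplex. A universally consistent rule exists if and only if $\{r=0\}$ contains a closed subset of $\mathcal T\times\mathcal P$ that projects onto $\mathcal P$. In that case there is a Borel map $g$ such that $g\circ\hat p_n$ is universally consistent for every simplex-valued estimate $\hat p_n$ of the class probabilities that is universally a.s. consistent in $L_1(\mu)$.

*Proof:* Let $\ell$ be calibrated. Since $\mathcal P$ contains the point masses, $\ell\ge-1$. If $q_m\to p$, then $q_m\ge(1-\eta_m)p$ coordinatewise for some $\eta_m\to0$. Hence
$$(1-\eta_m)(R(u,p)+1)\le R(u,q_m)+1.$$
As $R^*$ is upper semicontinuous, it follows that
$$q_m\to p,\quad R(u_m,q_m)-R^*(q_m)\to0\quad\Longrightarrow\quad u_m\text{ is minimizing for }p.\tag{7}$$
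Let $F$ be the set of pairs $(t,p)$ such that $\tau(u_m)\to t$ for some sequence minimizing for $p$. It projects onto $\mathcal P$ by compactness, lies in $\{r=0\}$ by calibration, and is closed by (7) and a diagonal choice.

Conversely, such a compact set has a Borel selection $g$. Closedness gives $r(g(q_m),p)\to0$ whenever $q_m\to p$. Apply the subsequence argument of Section III. ∎

The least squares estimates of [16], projected onto the simplex, can serve as $\hat p_n$.

For binary $Y$, write $p=P\{1\}$. The pairs with $t=0$, $p\le1/2$, or $t=1$, $p\ge1/2$, form a closed set, so pattern recognition is solvable. Removing either action at $p=1/2$ destroys solvability, as asserted in Remark 1.

Likewise, no rule consistently finds a smallest set of labels with conditional probability at least $0.9$. At $p=0.9$ the only correct set is $\{1\}$, and just below that value it is $\{0,1\}$.

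## VIII. A Solvable Problem with No Calibrated Loss

We now prove Theorem 3. We construct laws whose class can be read from two independent responses, but not from the integrals of countably many functions of one response by a single passage to the limit.

All uncountable Polish spaces are Borel isomorphic. We may therefore take responses $y=(v,z)$, where $v_1<v_2<\cdots$ are positive integers and $z=(z_{j,k})_{1\le j\le k}$ is a binary array. Put
$$\xi_{j,k}(y)=\begin{cases}0,&k<v_{2j-1},\\1,&v_{2j-1}\le k<v_{2j},\\z_{j,k},&k\ge v_{2j}.\end{cases}$$
Say that $P$ *transmits* $b\in\{0,1\}^{\mathbb N}$ if the following holds. For each $j$, and each value $\bar v$ of $(v_1,\dots,v_{2j-2})$ with positive probability, there is an $m\ge1$ such that
$$P\{v_{2j}\ge m\mid\bar v\}=1,\qquad P\{\xi_{j,k}\ne b_j\mid\bar v\}\le4^{-j}\quad\text{for all }k\ge m.\tag{8}$$
A law transmits at most one sequence. The transmitting laws form a Borel set, on which $b$ is a Borel function of $P$.

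Arrange the coordinates of $b$ in infinitely many infinite rows. For $c\in\{0,1\}$, let $\mathcal I_c$ contain those $b$ in which all but finitely many rows are eventually equal to $c$. Let $H_c$ be the set of laws that transmit a member of $\mathcal I_c$. The Borel sets $H_0$ and $H_1$ are disjoint. Define
$$r(t,P)=\mathbf 1\{P\in H_{1-t}\}.$$

*Lemma 5:* This problem has a universally consistent rule in every dimension.

*Proof:* For responses $y=(v,z)$ and $y'=(v',z')$, set
$$\psi_j(y,y')=\begin{cases}\xi_{j,v'_{2j}}(y),&v'_{2j}\ge v_{2j},\\\xi_{j,v_{2j}}(y'),&\text{otherwise.}\end{cases}$$
Suppose that $y,y'$ are independent, with laws transmitting $b,b'$. Condition on $y'$ and on $(v_1,\dots,v_{2j-2})$. The first case can occur only if $v'_{2j}\ge m$. By (8), the probability that it occurs and $\psi_j\ne b_j$ is at most $4^{-j}$. The second case is symmetric. Thus, a.s., $\psi_j\in\{b_j,b_j'\}$ for all large $j$. If both laws belong to $H_c$, it follows that $\psi\in\mathcal I_c$ a.s.

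Partition $\mathbb R^d$ into dyadic cubes of side $a_n$, where $a_n\to0$ and $na_n^d\to\infty$. Apply $\psi$ to the responses of the first two sample points in the cube of $x$. Output $1$ if $\psi\in\mathcal I_1$, and output $0$ otherwise or if there are fewer than two points.

The probability that the cube of $X$ has fewer than two sample points tends to zero [8, Ch. 6]. By martingale convergence, for almost every $x$ with $P_x\in H_c$, the relative $\mu$-measure of $\{x':P_{x'}\in H_c\}$ in its cube tends to one. The expected error therefore tends to zero.

For almost sure convergence, apply this rule to $\lfloor\sqrt n\rfloor$ disjoint blocks of size $\lfloor\sqrt n\rfloor$ and take a majority vote. Its error is at most twice the average error of the blocks. Hoeffding's inequality and the Borel–Cantelli lemma finish the proof. ∎

*Lemma 6:* For any Borel sets $E_1,E_2,\dots$ of responses, there are laws $P_b$, $b\in\{0,1\}^{\mathbb N}$, such that $P_b$ transmits $b$ and every map $b\mapsto P_b(E_i)$ is continuous.

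*Proof:* A *string* $\zeta$ of length $K$ specifies the entries $z_{j,k}$ with $k\le K$.

*Labels.* Enlarge the sequence so that each $E_i$ is either the product of a Borel set and a cylinder, or the complement or a countable union of members of lower rank in the hierarchy generated by these products. We define labels $c_i(v,\zeta)\in\{0,1,*\}$, Borel in $v$, with two properties.

- Every string has an extension with $c_i\ne*$.
- If, for every $i$, some initial string of $z$ has $c_i\ne*$, then each such label equals $\mathbf 1_{E_i}(v,z)$.

For a product set, label the strings long enough to decide membership. For a complement, exchange $0$ and $1$. For a union, give label $1$ to the strings that extend a string labeled $1$ for one of its constituents, and label $0$ to the strings with no such extension. All remaining strings get $*$. Both properties follow by induction on rank.

The Galvin–Prikry theorem [10] says that a finite Borel coloring of the infinite subsets of an infinite set of integers is constant on the infinite subsets of some infinite subset. List the countably many functions $c_i(\cdot,\zeta)$. Repeated application of the theorem gives $M=\{m_1<m_2<\cdots\}$ such that, for $v$ drawn from $M$, the first $n$ functions depend only on which of $m_1,\dots,m_n$ occur in $v$. From now on all entries of $v$ come from $M$, so all labels are continuous in $v$.

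Say that a finite sequence $\bar v$ *settles* $(i,\zeta)$ by an extension $\zeta'$ of $\zeta$ if $c_i(v,\zeta')$ has one value, other than $*$, for all $v$ beginning with $\bar v$. Given $(i,\zeta)$ and $v$, every sufficiently long initial segment of $v$ settles it.

*A tree.* Fix $b$. We build a tree in which a node at depth $j-1$ is a sequence $(v_1,\dots,v_{2j-2})$ and has $4^j$ children. Each current leaf carries a string. We start with the root, the empty string, and an integer *clock* set to zero. To *draw* an entry is to take the least element of $M$ above the clock and move the clock to it.

In round $i$, visit in turn the leaves present at the start of the round. At the start of a visit, extend the leaf's string to the length shown by the clock, using the default values $z_{j,k}=b_j$. Call the result $\zeta$. Apply the following recursive operation to the leaf, with $(i,\zeta)$ fixed.

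- If the node has depth at least $i$ and settles $(i,\zeta)$ by $\zeta'$, attach $\zeta'$ to it. Advance the clock, if necessary, to the length of $\zeta'$.
- Otherwise, let its depth be $j-1$. Create its children one at a time, completing the operation on each child before creating the next. If $b_j=0$, draw both $v_{2j-1}$ and $v_{2j}$ for each child. If $b_j=1$, first draw one common $v_{2j-1}$, and then draw $v_{2j}$ for each child.

The recursion ends, since an infinite branch would have no long settling segment. Make all choices according to fixed enumerations.

Follow a random branch of the final tree, choosing children uniformly. Its nodes define $v$, and its increasing strings define $z$. Let $P_b$ be the law of $(v,z)$. By the properties of the labels, $P_b(E_i)$ is determined at the end of round $i$. Only finitely many coordinates of $b$ have been read by then, so $P_b(E_i)$ is locally constant in $b$.

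*Transmission.* Fix a node at depth $j-1$. Take $m=1$ if $b_j=0$, and let $m$ be the common $v_{2j-1}$ if $b_j=1$. The first condition of (8) holds.

Fix $k\ge m$, and suppose that $\xi_{j,k}\ne b_j$ on a branch through a child $e$. We claim that the clock first reached or passed $k$ while drawing the entries of $e$, or while working at or below $e$.

If $k<v_{2j}$, then $b_j=0$ and $k\ge v_{2j-1}$, so this happened in one of the two draws for $e$.

If $k\ge v_{2j}$, then $z_{j,k}$ is not a default value. It was set during some visit by an extension from $\zeta$ to $\zeta'$. The clock was below $k$ when that visit began, and at least $k$ once $\zeta'$ was attached. Since $k\ge v_{2j}$, the child $e$ existed by then, and $\zeta'$ was attached at or below it. If the visit began at or below $e$, the claim follows. Otherwise $e$ was created during the visit, and all work between the draw of $v_{2j}$ and the attachment took place at or below $e$. Again the claim follows.

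Thus, for each $k\ge m$, errors occur below at most one of the $4^j$ children. This proves (8). ∎

*Proof of Theorem 3:* By Lemma 5, it remains to rule out a calibrated loss $\ell$. Apply Lemma 6 to the sets $\{y:\ell(u,y)>a\}$ with $u,a$ rational. Then $R(u,P_b)$ is continuous in $b$ for each rational $u$.

Choose a locally constant $u_n(b)$ whose risk is within $1/n$ of the least risk among the first $n$ rationals. This sequence is minimizing for $P_b$. Hence the continuous binary functions $\theta_n(b)=\tau(u_n(b))$ are eventually equal to $c$ at every $b\in\mathcal I_c$.

Let $\mathcal B\subset\mathcal I_0$ consist of the arrays with finitely many ones in every row. Regard it as a countable product of discrete spaces, with one factor for each row. It is completely metrizable, and each $\theta_n$ is continuous on it. By Baire's theorem there are an $N$ and values of finitely many rows such that $\theta_n=0$, for all $n\ge N$, on every member of $\mathcal B$ with these rows.

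In the ordinary product topology, those members are dense among all arrays with the given rows. So $\theta_n=0$ for $n\ge N$ also at the array with the given rows and ones elsewhere. That array belongs to $\mathcal I_1$, a contradiction. ∎

## IX. Concluding Remarks

For dominated models or regular rules, the existence of any consistent rule implies that empirical risk minimization solves the problem. Without either restriction, pairs of responses can do more. We close with two further limits of the results.

*Remark 4 (Compactness):* Theorem 1, with links as in Definition 3, fails for noncompact $\mathcal T$ even when $Y$ is binary. Let $\mathcal T$ be the discrete set of nonempty open subintervals of $[0,1]$ with rational endpoints. Put $r(I,p)=1$ if $p\in I$, and $r(I,p)=\sup_{q\in I}|q-p|$ otherwise.

To obtain weak consistency on the unit interval, estimate $p$ without the first observation. Then use $X_1$ to choose uniformly among $n$ disjoint intervals within $1/n$ of the estimate.

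If a calibrated loss existed, choose for each rational $q\in[0,1]$ and $m\ge2$ a number $u_{q,m}$ whose excess risk and regret at $q$ are at most $1/m$. For every $N$, the union of the intervals $\tau(u_{q,m})$ with $m\ge N$ is open and dense. By Baire's theorem, some $p$ lies in $\tau(u_{q_m,m})$ for infinitely many $m$. Along these indices $q_m\to p$, so (7) makes $u_{q_m,m}$ minimizing for $p$. Its regret there is one, a contradiction.

*Remark 5 (Algorithms and Rates):* The loss in Theorem 1 comes from a determinacy argument and need not be convex or computable. We claim no efficient algorithm and no rate of convergence. In the setting of Corollary 1, the loss can be replaced by least squares, and only the final map $g$ depends on the problem.
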